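\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[letterpaper,margin=1.2in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\vect}{\mathrm{vec}}
\newcommand{\tp}{\intercal}
\newcommand{\bigOp}{\mathcal{O}_{\mathrm p}}

\title{CP Tensor Regression without Covering Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Wong and He bounded the error of penalized CANDECOMP/PARAFAC (CP) tensor regression without assuming that the true coefficient has a best low-rank approximation. Their proof relies on Tucker decompositions, covering numbers and chaining. In this article, we give a short, self-contained proof that uses none of these tools. It rests on one inequality for products of independent random polynomials, obtained from the Cauchy--Schwarz inequality and a count of monomials. The resulting bound is also stronger: for rank $R$ and dimensions $p_1,\ldots,p_D$, the estimation error $(R^D+R\sum_d p_d)/n$ becomes $R\sum_d p_d/n$.
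\end{abstract}

\section{Introduction}

In a linear regression with tensor covariates, a bound on the CP rank of the coefficient keeps the number of parameters manageable. The tensors obeying such a bound need not form a closed set \citep{desilva}, so neither a least squares estimator nor a best low-rank approximation of the truth has to exist. \citet{zhou} studied this degeneracy and proposed to remove it by penalizing the CP parameters. Their main statistical result, Theorem 5 of that paper, is a convergence rate for the penalized estimator that holds for an arbitrary true coefficient.

Degeneracy also complicates the proof of such a rate. A unit-norm tensor of low CP rank may require arbitrarily large factors, so one cannot simply discretize the factors. \citet{zhou} therefore pass to tensors of low Tucker rank and use the covering bound of \citet{rauhut}. They then apply Dudley's entropy integral to the noise, and the restricted eigenvalue theorems of \citet{banerjee}, which come from generic chaining, to the design. For matrices a single net can replace chaining \citep{candes}, but that argument splits a matrix into orthogonal low-rank pieces, which the CP decomposition does not provide. More recent work covers polynomial images directly. \citet{zhang} do so through real algebraic geometry, with a logarithm of the ambient dimension, and \citet[Lemma A.1]{zheng} gives an entropy bound for normalized polynomial images without that logarithm. These results offer a substitute for the Tucker step, and the empirical process arguments are still needed afterwards.

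This article makes two contributions. First, we prove the theorem of \citet{zhou} without any net, entropy bound, chaining or symmetrization, and without a separate restricted eigenvalue step. No concentration theorem is quoted. The only property of the CP decomposition that we use is that it is a polynomial map of degree $D$. Second, the same proof removes the term $R^D$ from the rate and gives explicit constants. We regard the proof as the main point, since one would expect Zheng's entropy bound, combined with chaining, to remove $R^D$ as well.

Section \ref{sec:pre} sets up the model and the assumptions. Section \ref{sec:theory} states the results and credits the ideas behind them. All proofs are in Section \ref{supp}.

\section{Preliminary}\label{sec:pre}

\subsection{CP parameters}
Let $\btheta$ collect the entries of vectors $\bbeta_{d,r}\in\R^{p_d}$, $d=1,\ldots,D$, $r=1,\ldots,R$, and write
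\[
\bA(\btheta)=\sum_{r=1}^R\bbeta_{1,r}\circ\cdots\circ\bbeta_{D,r},
\qquad \btheta\in\R^m,\qquad m=R\sum_{d=1}^Dp_d,
\]
where $\circ$ is the outer product. The image of this map is the set of tensors of CP rank at most $R$. Each entry of $\bA(\btheta)$ is a polynomial of degree $D$ in $\btheta$. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product and $\Vert\cdot\Vert_F$ for the associated norm.

\subsection{Penalized tensor linear regression}
The data follow $y_i=\langle\bA_0,\bX_i\rangle+\epsilon_i$, $i=1,\ldots,n$, where $\bA_0\in\R^{p_1\times\cdots\times p_D}$ may have any rank. Given a penalty $g\ge0$ and $\lambda\ge0$, the estimator solves
\begin{equation}\label{eq:est}
\min_{\btheta}\,\{f(\btheta)+\lambda g(\btheta)\},
\qquad\text{where}\quad
f(\btheta)=\sum_{i=1}^n\{y_i-\langle\bA(\btheta),\bX_i\rangle\}^2.
\end{equation}
For a level $G>0$ such that $g(\btheta)\le G$ for some $\btheta$, the approximation error is
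\[
\delta^2=\inf_{g(\btheta)\le G}\Vert\bA(\btheta)-\bA_0\Vert_F^2 .
\]

For a random variable $U$, let $\Vert U\Vert_{L^k}=(\E|U|^k)^{1/k}$ and $\Vert U\Vert_{\psi_2}=\inf\{K>0:\E e^{U^2/K^2}\le2\}$. The $\psi_2$ norm of a random vector is the supremum of the $\psi_2$ norms of its inner products with unit vectors.

\begin{assumption}\label{as:x}
The eigenvalues of $\Sigma=\E\{\vect(\bX_i)\vect(\bX_i)^\tp\}$ lie in an interval $[S_{\min},S_{\max}]\subset(0,\infty)$, and $\Vert\Sigma^{-1/2}\vect(\bX_i)\Vert_{\psi_2}\le\kappa$.
\end{assumption}

\begin{assumption}\label{as:e}
The pairs $(\bX_i,\epsilon_i)$ are i.i.d., $\E(\epsilon_i\bX_i)=\mathbf 0$, and $\Vert\epsilon_i\Vert_{\psi_2}\le\sigma$ for some $\sigma>0$.
\end{assumption}

These cover Assumptions 2 and 4 of \citet{zhou}, where the centered errors are understood to be independent of the predictors. Their Assumption 3, on the penalty, concerns the existence of minimizers and is not needed here. The convention $g\ge0$ is also theirs: their proof begins by discarding the penalty at the estimator.

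\section{Theory and an example}\label{sec:theory}

\subsection{Products of random polynomials}
The Chernoff method bounds a product of independent random variables. The following lemma shows that, when the factors are polynomials in a parameter, one bound serves for all values of the parameter at once.

\begin{lemma}\label{lem:prod}
Let $\zeta_1,\ldots,\zeta_n$ be i.i.d.\ random real polynomials on $\R^N$ of degree at most $q$, where $q\ge1$, with square-integrable coefficients. There is a random variable $W\ge0$ with $\E W\le(2q)^{N+1}$ such that, almost surely,
\[
\prod_{i=1}^n\{1+\zeta_i(\bx)\}^2\le W\exp\big[2n\,\E\{\zeta_1(\bx)+\zeta_1(\bx)^2\}\big]
\qquad\text{for all }\bx\in\R^N.
\]
\end{lemma}

Section \ref{proof:lem} contains the proof. The variable $\bx$ is unrestricted, so diverging CP parameters will cause no difficulty.

We have not found this lemma in the literature, but its ingredients are known. Bounding a supremum by a Euclidean norm, at the price of the dimension of a space of polynomials, is an idea we take from \citet{barvinok02,barvinok03}. The expansion of the product is the orthogonal decomposition of \citet{hoeffding}, and \citet{gopalan} used the second moments of its terms to study products under limited independence. For the injective norm of a random tensor, which is a supremum over rank-one tensors, nets have been avoided by a moment method \citep{dartois} and by a PAC-Bayesian argument \citep{adenali}.

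\subsection{Error bounds}
Define the prediction error $s(\btheta)\ge0$ by $s(\btheta)^2=\E\langle\bA(\btheta)-\bA_0,\bX_1\rangle^2$ for each fixed $\btheta$. By Assumption \ref{as:x},
\begin{equation}\label{eq:equiv}
S_{\min}\Vert\bA(\btheta)-\bA_0\Vert_F^2\le s(\btheta)^2\le S_{\max}\Vert\bA(\btheta)-\bA_0\Vert_F^2.
\end{equation}
We first give a finite-sample inequality in which the penalty plays no role.

\begin{thm}\label{thm:uniform}
Let Assumptions \ref{as:x} and \ref{as:e} hold. Fix $\btheta_*\in\R^m$ and $v>0$, and put $\ell=(m+2)\log(8D+4)+v$. If $n\ge2560\kappa^4\ell$, then with probability at least $1-2e^{-v}$,
\begin{equation}\label{eq:uniform}
s(\btheta)^2\le 10\,s(\btheta_*)^2+\frac{7680\kappa^2\sigma^2\ell}{n}+\frac{4\{f(\btheta)-f(\btheta_*)\}}{n}
\qquad\text{for all }\btheta\in\R^m.
\end{equation}
\end{thm}

The proof, in Section \ref{proof:uniform}, applies Lemma \ref{lem:prod} once, with the Chernoff parameter as an additional variable of the polynomials. The quadratic part of the loss and the noise part are kept together, in the spirit of the offset processes of \citet{liang}.

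In the asymptotic statement, $D$, $\kappa$, $\sigma$, $S_{\min}$ and $S_{\max}$ are constants, and all other quantities may vary with $n$.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:x} and \ref{as:e} hold, and let $n\to\infty$ with $n\ge C_0m$, where $C_0=15360\kappa^4\log(8D+4)$. If $\hat\btheta$ solves \eqref{eq:est} and $\hat\bA=\bA(\hat\btheta)$, then
\begin{equation}\label{eq:main}
\Vert\hat\bA-\bA_0\Vert_F^2=\bigOp\bigg(\frac{R\sum_{d=1}^Dp_d}{n}+\delta^2+\frac{\lambda G}{n}\bigg).
\end{equation}
If in addition $\lambda\ge\max\{m,n\delta^2\}/G$, then $g(\hat\btheta)=\bigOp(G)$.
\end{thm}

Section \ref{proof:main} deduces this from Theorem \ref{thm:uniform}. The two conclusions imply Theorem 5 and Corollary 2 of \citet{zhou}, which have $R^D+m$ in place of $m$. Our constants grow like $\log D$, as does the entropy bound of \citet{rauhut} used there. Since \eqref{eq:uniform} holds for all $\btheta$, it also covers approximate minimizers of $f$ when no exact minimizer exists.

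\subsection{The sample size condition}
The condition $n\ge C_0m$ does not narrow the original result. Although the statement of Theorem 5 in \citet{zhou} displays no such condition, its proof explicitly assumes $n\ge C(R^D+m)$ for a sufficiently large constant $C$. The next example shows that the statement fails without a condition on $n$.

\begin{example}\label{ex:n}
Take $R=1$, $n<p_1$, independent standard Gaussian predictor entries and errors, and $g(\btheta)=\Vert\btheta\Vert^2$. For every $T>0$ there are $\bA_0$, $G$ and $\lambda$, with $\delta=0$ and $\lambda G=1$, such that $\Vert\hat\bA-\bA_0\Vert_F>T/2$ with probability at least $1/2$. This is verified in Section \ref{proof:ex} and is not used elsewhere.
\end{example}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\thesubsection}{S.\arabic{section}.\arabic{subsection}}

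\section{Proof details}\label{supp}

\subsection{Proof of Lemma \ref{lem:prod}}\label{proof:lem}
\begin{proof}
Write $1+\zeta_i=\mu+\xi_i$, where $\mu(\bx)=1+\E\zeta_1(\bx)$, and let $V(\bx)=\E\xi_1(\bx)^2$. Then
\[
\prod_{i=1}^n(1+\zeta_i)=\sum_{k=0}^n\mu^{n-k}Q_k,
\qquad
Q_k=\sum_{I\subseteq\{1,\ldots,n\},\,|I|=k}\ \prod_{i\in I}\xi_i .
\]
The $\xi_i(\bx)$ are independent and centered, so products over distinct sets $I$ are orthogonal in $L^2$, and $\E Q_k(\bx)^2=\binom nkV(\bx)^k$.

The polynomial $Q_k$ has degree at most $qk$, so it has at most $\binom{N+qk}{N}$ coefficients. They belong to $L^2$ by independence. Let $\{Z_{kj}\}_j$ be an orthonormal basis of their span in $L^2$, and put $W_k=\sum_jZ_{kj}^2$. Thus $\E W_k\le\binom{N+qk}{N}$. Expanding each coefficient in this basis gives deterministic polynomials $h_{kj}$ such that, almost surely, $Q_k=\sum_jZ_{kj}h_{kj}$ as polynomials. By the Cauchy--Schwarz inequality, for all $\bx$,
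\[
Q_k(\bx)^2\le W_k\sum_jh_{kj}(\bx)^2=W_k\,\E Q_k(\bx)^2=W_k\binom nkV(\bx)^k.
\]
Set $W=\sum_{k=0}^n2^{-k}W_k$. A second use of Cauchy--Schwarz gives, at every $\bx$,
\[
\prod_{i=1}^n(1+\zeta_i)^2\le W\sum_{k=0}^n\binom nk\mu^{2(n-k)}(2V)^k=W(\mu^2+2V)^n .
\]
The stated inequality follows, because $\mu^2+2V\le1+2\E(\zeta_1+\zeta_1^2)\le\exp\{2\E(\zeta_1+\zeta_1^2)\}$.

Finally, $\rho=1-1/(2q)$ satisfies $\rho^q\ge1/2$, and hence
\[
\E W\le\sum_{k=0}^n\binom{N+qk}{N}\rho^{qk}\le\sum_{j=0}^\infty\binom{N+j}{N}\rho^j=(1-\rho)^{-N-1}=(2q)^{N+1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:uniform}}\label{proof:uniform}
\begin{proof}
For $\btheta\in\R^m$, write $s=s(\btheta)$ and
\[
u_i=\langle\bA(\btheta)-\bA_0,\bX_i\rangle,\qquad
w_i=u_i^2-2\epsilon_iu_i,\qquad
L(\btheta)=\sum_{i=1}^nw_i=f(\btheta)-\sum_{i=1}^n\epsilon_i^2 .
\]
Then $\E w_i=s^2$ and $w_i\ge-\epsilon_i^2$. Define two deterministic functions of $\btheta$,
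\[
b=2\kappa s(\sigma+\kappa s),\qquad \tau=\frac{1}{640\kappa^2(\sigma+\kappa s)^2}.
\]
Assumption \ref{as:x} and $e^x\ge1+x$ force $\kappa\ge1$, so
\begin{equation}\label{eq:tau}
\tau\le\frac1{4\sigma^2},\qquad 4\tau b\le1,\qquad (4\tau b)^2=\frac{\tau s^2}{10}.
\end{equation}
If $s>0$, then $|w_i|/b\le\frac12\{u_i^2/(\kappa s)^2+\epsilon_i^2/\sigma^2\}$. Since $\Vert u_i\Vert_{\psi_2}\le\kappa s$, convexity gives $\E e^{|w_i|/b}\le2$, and therefore
\begin{equation}\label{eq:moment}
\E|w_i|^k\le k!\,b^k,\qquad k=1,2,\ldots.
\end{equation}
If $s=0$, then $w_i=0$ and \eqref{eq:moment} is trivial.

First, we bound $L$ from below, uniformly in $\btheta$. For a real variable $t$, let
\[
z_i=-tw_i,\qquad H_i=\exp\{\epsilon_i^2/(4\sigma^2)\},\qquad \zeta_i=z_i+\tfrac12H_iz_i^2 .
\]
The $\zeta_i$ are i.i.d.\ random polynomials of degree at most $4D+2$ in $(\btheta,t)\in\R^{m+1}$. Their coefficients are square-integrable, because $\E H_i^4\le2$ and $(\bX_i,\epsilon_i)$ has moments of all orders. Let $W$ be given by Lemma \ref{lem:prod}. Then $\E W\le(8D+4)^{m+2}$, so $W\le e^\ell$ with probability at least $1-e^{-v}$.

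The inequality of the lemma holds at all points simultaneously, so we may evaluate it at $t=\tau(\btheta)$. There $\max(z_i,0)\le\tau\epsilon_i^2\le\log H_i$, and Taylor's formula gives $e^{z_i}\le1+\zeta_i$. By \eqref{eq:moment} and $8!\le4^8$, we have $\Vert z_i\Vert_{L^8}\le4\tau b$. H\"older's inequality then gives
\[
\Vert\tfrac12H_iz_i^2\Vert_{L^2}\le\tfrac12\Vert H_i\Vert_{L^4}\Vert z_i\Vert_{L^8}^2\le(4\tau b)^2 .
\]
Together with \eqref{eq:tau}, this yields $\E\zeta_i\le-\tau s^2+(4\tau b)^2$ and $\Vert\zeta_i\Vert_{L^2}\le2(4\tau b)$, so that
\[
\E(\zeta_i+\zeta_i^2)\le-\tau s^2+5(4\tau b)^2=-\tau s^2/2 .
\]
Hence $e^{-2\tau L(\btheta)}\le\prod_i(1+\zeta_i)^2\le We^{-n\tau s^2}$. Taking logarithms shows that, with probability at least $1-e^{-v}$,
\begin{equation}\label{eq:lower}
L(\btheta)\ge\frac{n\,s(\btheta)^2}{2}-\frac{\ell}{2\tau(\btheta)}\qquad\text{for all }\btheta .
\end{equation}

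Second, we bound $L$ from above at the single point $\btheta_*$. By \eqref{eq:tau} and \eqref{eq:moment},
\[
\E e^{\tau w_i}\le1+\tau s^2+\sum_{k\ge2}(\tau b)^k\le1+\tau s^2+2(\tau b)^2\le e^{2\tau s^2}.
\]
By independence, Markov's inequality and $v\le\ell$, with probability at least $1-e^{-v}$,
\begin{equation}\label{eq:upper}
L(\btheta_*)\le2n\,s(\btheta_*)^2+\frac{\ell}{\tau(\btheta_*)} .
\end{equation}

The condition $n\ge2560\kappa^4\ell$ gives $\ell/\tau\le1280\kappa^2\sigma^2\ell+ns^2/2$ at every $\btheta$. Subtracting \eqref{eq:upper} from \eqref{eq:lower}, we obtain
\[
f(\btheta)-f(\btheta_*)\ge\frac n4s(\btheta)^2-\frac{5n}{2}s(\btheta_*)^2-1920\kappa^2\sigma^2\ell ,
\]
which is \eqref{eq:uniform}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{proof:main}
\begin{proof}
Choose a deterministic $\btheta_*$ with $g(\btheta_*)\le G$ and $\Vert\bA(\btheta_*)-\bA_0\Vert_F^2\le\delta^2+1/n$. Because $\hat\btheta$ solves \eqref{eq:est}, we have $f(\hat\btheta)-f(\btheta_*)\le\lambda\{G-g(\hat\btheta)\}$.

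Fix $v>0$. Since $m+2\le3m$ and $n\ge C_0m$, Theorem \ref{thm:uniform} applies once $n\ge5120\kappa^4v$. With \eqref{eq:equiv}, it shows that
\[
S_{\min}\Vert\hat\bA-\bA_0\Vert_F^2+\frac{4\lambda g(\hat\btheta)}{n}
\le10S_{\max}\Big(\delta^2+\frac1n\Big)+\frac{7680\kappa^2\sigma^2\ell}{n}+\frac{4\lambda G}{n}
\]
with probability at least $1-2e^{-v}$. Here $\ell\le\{3\log(8D+4)+v\}m$, and $v$ is arbitrary. Both terms on the left are nonnegative, so each is $\bigOp(m/n+\delta^2+\lambda G/n)$. The first term gives \eqref{eq:main}. The second gives $g(\hat\btheta)=\bigOp(G)$ when $\lambda G\ge\max\{m,n\delta^2\}$.
\end{proof}

\subsection{Proof of the claim in Example \ref{ex:n}}\label{proof:ex}
\begin{proof}
Draw $\bbeta\sim\mathcal N(\mathbf 0,T^2\mathbf I_{p_1})$ independently of the predictors and errors. Set $\bA_0=\bbeta\circ\mathbf e_1\circ\cdots\circ\mathbf e_1$, where $\mathbf e_1$ denotes a first standard basis vector. Choose a constant $G$ such that $\Vert\bbeta\Vert^2+D-1\le G$ with probability at least $0.9$, and let $\lambda=1/G$. On that event $\delta=0$.

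We have $y_i=\bbeta^\tp\bx_i+\epsilon_i$, where $\bx_i\in\R^{p_1}$ is a fiber of $\bX_i$. As $n<p_1$, there is a unit vector $\mathbf a$, depending only on the predictors, that is orthogonal to every $\bx_i$. Given the data, $\mathbf a^\tp\bbeta$ is still $\mathcal N(0,T^2)$. Hence, with probability at least $0.6$,
\[
\Vert\hat\bA-\bA_0\Vert_F\ge\big|\langle\hat\bA,\mathbf a\circ\mathbf e_1\circ\cdots\circ\mathbf e_1\rangle-\mathbf a^\tp\bbeta\big|>T/2 .
\]
The two events occur together with probability at least $1/2$, so some fixed value of $\bbeta$ has the claimed properties.
\end{proof}

\end{document}
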